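\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Noisy and noiseless sample complexity of\\ $\ell_1$-regularized regression on every Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the number of samples that regularized linear regression needs to reach excess prediction error $\e$ at noise level $\sigma$ with the number it needs on the same problem without noise. The covariates are Gaussian with arbitrary covariance, the noise is independent and Gaussian, the target is arbitrary, and the estimator is the best point on the regularization path. Let $\rho=(\sigma^2+\e)/\e$. Our comparisons hold up to arbitrarily small relative changes in $\e$ and in the sample size, and up to explicit additive terms. For every convex regularizer minimized only at the origin, in any dimension, the ratio of the two sample complexities lies between $1/\rho$ and $\rho$. For the $\ell_1$-norm with $p$ covariates, the ratio is also at least of order $\rho/\log^2p$, and it equals $\rho$ if the covariates are independent. When $p^{-1/2}\le\e\le c/\log^2p$, one design with a $2$-sparse target attains the lower envelope $\max\{1/\rho,\rho/\log^2p\}$, up to constants, at every noise level. On that design, adding noise to the responses reduces the sample complexity of the optimally tuned Lasso by a factor of order $\log p$.
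\end{abstract}

\section{Introduction}

Let $(x^{(i)},y^{(i)})$, $i=1,\dots,n$, be independent copies of a pair
\[
x\sim N(0,\Sigma),\qquad y=x^T\beta^*+\sigma z,
\]
where $z\sim N(0,1)$ is independent of $x\in\R^p$, $p\ge2$ and $\sigma\ge0$. We assume nothing about $\beta^*$ or about $\Sigma$, which may be singular. The excess prediction error and the empirical loss of a predictor $\beta$ are
\[
\Err(\beta)=(\beta-\beta^*)^T\Sigma(\beta-\beta^*),\qquad
L(\beta)=\sum_i\big(y^{(i)}-x^{(i)T}\beta\big)^2 .
\]
A \emph{regularizer} is a convex function $g:\R^p\to\R$ with $g(0)=0<g(\beta)$ for $\beta\ne0$. It defines the estimators
\[
\hat\beta^B\in\arg\min_{g(\beta)\le B}L(\beta),\qquad B\ge0 .
\]
Our main example is the Lasso, $g=\|\cdot\|_1$.

Foygel and Srebro \cite{FS} contrast two guarantees for the Lasso with a $k$-sparse target on unit scale. A restricted eigenvalue condition gives the \emph{fast rate} \cite{BRT}. An eigenvalue condition on the support alone gives, for bounded covariates, the \emph{optimistic rate} \cite{SST}. If we suppress logarithms and eigenvalues, the two sample complexities are
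\begin{equation}\label{eq:two}
k\cdot\rho\quad\text{and}\quad\frac k\e\cdot\rho,
\qquad\text{where}\quad \rho=\frac{\sigma^2+\e}{\e}.
\end{equation}
They construct two Gaussian problems on which no choice of $B$ improves on the optimistic rate by more than logarithmic factors. For each problem they prove one lower bound that persists without noise, and a second one that depends on $\sigma$.

Each expression in \eqref{eq:two} is its own value at $\sigma=0$, multiplied by $\rho$. This suggests that noise always has the same price, and that sparsity and eigenvalue conditions matter only through the noiseless problem. However, \eqref{eq:two} consists of worst-case bounds. We ask whether the factor $\rho$ relates the actual sample complexities of each individual problem.

Several lines of work bear on this question.
\begin{itemize}
\item {\bf Small noise.} When $B=g(\beta^*)$ and $\sigma\to0$, the error is governed by the statistical dimension of the descent cone \cite{OTH}, which is also the threshold for exact recovery \cite{ALMT}. This gives the factor $\rho$ for that choice of $B$, in the regime where the noiseless error is zero.

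\item {\bf Proportional asymptotics.} For $n$ proportional to $p$, the Lasso risk solves a fixed point equation \cite{DMM,BM}. This extends to well-conditioned $\Sigma$ when the penalty is bounded away from zero \cite{CMW}. For $\Sigma=I$, the factor $\rho$ can be read off from the equation and the analysis of optimal tuning in \cite{MMB}.

\item {\bf Localized Gaussian widths.} These describe least squares over one convex set, in the sequence model \cite{Chat} and under Gaussian design \cite{ZKSS,Han}. The last two papers are the closest to ours in method. We use the same one-dimensional reduction. Our question requires it uniformly along the path, including its interpolating end, and uniformly in $\sigma\ge0$.

\item {\bf Lower bounds for a given design.} Bellec \cite{Bellec} and van de Geer \cite{vdG} bound the Lasso error from below, at a given penalty, in terms of compatibility constants. Lecu\'e and Shang \cite{LS} determine it up to constants for diagonal $\Sigma$, when the error is small relative to $\sigma^2$.
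\end{itemize}

Below we determine the range of the ratio between noisy and noiseless sample complexity. With the slack and additive terms stated in the theorems, the Lasso satisfies, for every $\Sigma$ and $\beta^*$,
\[
\max\left\{\frac1\rho,\ \frac{c\,\rho}{\log^2p}\right\}
\ \le\ \frac{\text{noisy sample complexity}}{\text{noiseless sample complexity}}\ \le\ \rho .
\]
Every design with independent covariates attains the upper bound. One correlated design attains the lower bound, up to constants, for all $\sigma$ at once. So the noiseless learning curve determines every noisy one to within a factor of order $\log^2p$, and this factor cannot be reduced.

\section{Results}

Throughout, $c,C>0$ are absolute constants and $C_\eta$ depends only on $\eta$. Their values may change between occurrences. As in \cite{FS}, we describe the path by Pareto optimality.

\begin{definition}
A predictor $\hat\beta$ is \emph{Pareto-optimal} if no $\beta$ has $L(\beta)\le L(\hat\beta)$ and $g(\beta)\le g(\hat\beta)$ with one inequality strict. For $\e>0$, the \emph{sample complexity} $N(\e,\sigma)$ is the least $n\ge1$ for which, with probability at least $\frac12$, some Pareto-optimal $\hat\beta$ has $\Err(\hat\beta)\le\e$.
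\end{definition}

The Pareto-optimal predictors include all minimizers of $L+\lambda g$ for all $\lambda>0$, all interpolants of least $g$, and at least one choice of $\hat\beta^B$ for every $B$. Lower bounds on $N$ therefore hold for every way of tuning, even one that knows $\beta^*$. Our upper bounds use a value of $B$ that depends on the distribution but not on the sample.

We start with a formula for $N$. Define the localized width
\[
\phi_B(r)=\E\max\big\{x^T(\beta-\beta^*):\ g(\beta)\le B,\ \Err(\beta)\le r^2\big\}
\]
whenever the constraints are feasible. It is concave in $r$, with right derivative $\phi_B'(r)\in[0,\infty]$. For $r>0$ and $\rho\ge1$, let
\[
M_B(r^2,\rho)=\max\left\{\phi_B'(r),\ \frac{\phi_B(r)}{\rho r}\right\}^2,
\qquad M(r^2,\rho)=\inf_B M_B(r^2,\rho),
\]
with the infimum taken over feasible $B$. The first term in the maximum locates the error of constrained least squares. The second decides whether the data can already be interpolated with budget $B$.

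\begin{theorem}\label{thm:formula}
Fix any regularizer, $\Sigma$, $\beta^*$, $\sigma\ge0$, $\e>0$ and $\eta\in(0,1]$. Let $\rho=(\sigma^2+\e)/\e$ and $M'=M((1+\eta)\e,\rho)$.
\begin{enumerate}
\item[(a)] If $n\ge(1+\eta)\rho M_B(\e,\rho)$, then with probability at least $1-Ce^{-c\eta^4n/\rho}$, every choice of $\hat\beta^B$ has $\Err(\hat\beta^B)\le(1+\eta)\e$.
\item[(b)] If $n\le(1-\eta)\rho M'$, then with probability at least $1-C\eta^{-2}\min\{\rho,p\}e^{-c\eta^4M'}$, every Pareto-optimal $\hat\beta$ has $\Err(\hat\beta)>\e$.
\end{enumerate}
Consequently,
\begin{align}
N((1+\eta)\e,\sigma)&\le\rho\big[(1+\eta)M(\e,\rho)+C_\eta\big],\label{eq:up}\\
N(\e,\sigma)&\ge\rho\big[(1-\eta)M((1+\eta)\e,\rho)-C_\eta\log(2\min\{\rho,p\})\big].\label{eq:low}
\end{align}
\end{theorem}

Our first comparison says that noise costs at most the factor $\rho$, and saves at most the same factor. Both bounds have leading constant one and do not involve the dimension.

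\begin{theorem}\label{thm:convex}
In the setting of Theorem~\ref{thm:formula},
\begin{align*}
N((1+\eta)\e,\sigma)&\le\rho\big[(1+\eta)N(\e,0)+C_\eta\big],\\
N(\e,\sigma)&\ge\frac{1-\eta}{\rho}\,N((1+\eta)\e,0)-C_\eta\,\rho\log(2\rho).
\end{align*}
\end{theorem}

Thus any noiseless guarantee yields a guarantee at every noise level. Bounds of order $k$ and $k/\e$ on $N(\e,0)$ yield the two rates in \eqref{eq:two}.

For the Lasso, the factor $\rho$ must also be paid, up to logarithms. With independent covariates it must be paid in full.

\begin{theorem}\label{thm:lasso}
In the setting of Theorem~\ref{thm:formula}, let $g=\|\cdot\|_1$. For every $\Sigma$ and $\beta^*$,
\[
N(\e,\sigma)\ge\rho\left[\frac{c\,N((1+\eta)\e,0)}{\log^2p}-C_\eta\log p\right].
\]
If $\Sigma$ is diagonal, then for every $\beta^*$,
\[
N(\e,\sigma)\ge\rho\big[(1-\eta)N((1+\eta)\e,0)-C_\eta\log p\big].
\]
\end{theorem}

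Foygel and Srebro ask whether fast prediction requires the properties needed for recovery. For Gaussian designs, the theorems answer this problem by problem.

\begin{corollary}\label{cor:recovery}
Let $g=\|\cdot\|_1$. Suppose that for one value of $\sigma$ we have $N(\e,\sigma)\le k(\sigma^2+\e)/\e$ for all $\e>0$. Then there is an $n\le C(k+\log p)\log^2p$ such that, with probability at least $\frac12$, some minimum $\ell_1$-norm interpolant of $n$ noiseless samples has zero excess error. If $\Sigma$ is nonsingular, this interpolant is $\beta^*$. Conversely, any $n$ with this property gives $N(\e,\sigma)\le Cn(\sigma^2+\e)/\e$ for all $\e$ and $\sigma$.
\end{corollary}

Finally, we show that the factors $1/\rho$ and $\rho/\log^2p$ both occur. We use a Gaussian version of a design of Dalalyan, Hebiri and Lederer \cite[Example 2]{DHL}. Let $p=2q$, let $u_0,\dots,u_q$ be independent $N(0,1)$ variables, and take the covariates and signal
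\begin{equation}\label{eq:design}
x_j^{\pm}=\frac{u_0\pm u_j}{\sqrt2}\quad(1\le j\le q),
\qquad x^T\beta^*=\frac{x_1^++x_1^-}{\sqrt2}=u_0 .
\end{equation}
All covariates have unit variance. The target is $2$-sparse, and the two covariates in its support are independent.

\begin{theorem}\label{thm:example}
There is an absolute constant $c_0>0$ such that, for the problem \eqref{eq:design} with $g=\|\cdot\|_1$, all $p^{-1/2}\le\e\le c_0/\log^2p$ and all $\sigma\ge0$,
\[
c\,\frac{\log p}{\e}\left(\frac1\rho+\frac{\rho}{\log^2p}\right)
\le N(\e,\sigma)\le
C\,\frac{\log p}{\e}\left(\frac1\rho+\frac{\rho}{\log^2p}\right).
\]
\end{theorem}

On this problem the optimally tuned Lasso needs order $\log(p)/\e$ noiseless samples, but only order $1/\e$ samples when $\sigma^2=\e\log p$. Informally, the noiseless path interpolates, and so ends, while its estimate of the signal is still biased. Noise lets the path continue. Since $\max\{1/\rho,\rho/\log^2p\}\ge1/\log p$, Theorems~\ref{thm:convex} and~\ref{thm:lasso} rule out a gain of larger order, up to their slack and additive terms.

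\section{Proofs}

Write $\Sigma=A^TA$, where $A$ has at most $p$ rows. The design matrix is distributed as $GA$, where $G$ has independent $N(0,1)$ entries. From now on $z\in\R^n$ is the noise vector and $\|\cdot\|$ is the Euclidean norm. In terms of $h=A(\beta-\beta^*)$,
\[
\Err(\beta)=\|h\|^2,\qquad L(\beta)=\|\sigma z-Gh\|^2 .
\]
The sets $K_B=\{A(\beta-\beta^*):g(\beta)\le B\}$ are compact, convex and increasing in $B$. Put
\[
K_B(r)=\{h\in K_B:\|h\|\le r\},\qquad d_B=\min_{h\in K_B}\|h\|,\qquad b(r)=\min\{B:d_B\le r\}.
\]
For a standard Gaussian vector $Z$ and $r\ge d_B$, let $\Phi_B(r)=\max_{h\in K_B(r)}\ip Zh$. This is an $r$-Lipschitz function of $Z$ with mean $\phi_B(r)$.

We use four lemmas, which are proved in Section~\ref{sec:lemmas}. The first collects basic properties of the width.

\begin{lemma}\label{lem:basic}
The following hold for every regularizer.
\begin{enumerate}
\item[(i)] $\Phi_B(r)$ and $\phi_B(r)$ are jointly concave in $(B,r)$ and nondecreasing in each variable, and $0\le\phi_B(r)\le r\sqrt p$.
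\item[(ii)] For $r>0$, the map $B\mapsto\phi_B(r)$ is continuous on $[b(r),\infty)$ and vanishes at $b(r)$.
\item[(iii)] $M(\e,\rho)$ is finite and nonincreasing in $\e$, and $\rho^{-2}M(\e,1)\le M(\e,\rho)\le M(\e,1)$.
\item[(iv)] For $r>0$, the variable $\Xi_r=\sup_{B\ge b(r)}|\Phi_B(r)-\phi_B(r)|/r$ has $\E\,\Xi_r^2\le C\log p$.
\end{enumerate}
\end{lemma}

The second controls the empirical loss conditionally on $z$. Because of the conditioning, its error term does not involve $\sigma$. For a compact set $S$, define
\[
V(S)=\min_{h\in S}\|\sigma z-Gh\|,\qquad f(t)=\sqrt{\sigma^2\|z\|^2+nt^2},\qquad\psi_B(t)=f(t)-\phi_B(t),
\]
with $V(\emptyset)=\infty$.

\begin{lemma}\label{lem:gordon}
Fix $z$, $B$, $0<r<R\le2r$ and $s\ge1$, and let $\kappa=6rs$. Each of the following holds with probability at least $1-16e^{-s^2/2}$ over $G$.
\begin{enumerate}
\item[(i)] For a given $t\in\{r,R\}$ with $d_B\le t$, we have $V(K_B(t))\le(\psi_B(t)+\kappa)_+$.
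\item[(ii)] If $d_B\le R$, then $V(\{h\in K_B:\|h\|=R\})\ge\psi_B(R)-\kappa$.
\item[(iii)] If $d_B\le r$ and $\psi_B(r)-\psi_B(R)\ge2\kappa$, then $V(K_B(r))\ge\psi_B(r)-\kappa$.
\end{enumerate}
\end{lemma}

The last two lemmas are specific to the $\ell_1$-norm. They compare the two terms in the definition of $M_B$.

\begin{lemma}\label{lem:slope}
Let $g=\|\cdot\|_1$. Whenever $r>0$ and $d_B\le r$,
\[
\phi_B(r)/r\le C\log(p)\,\big(\phi_B'(r)+1\big).
\]
Hence $M(\e,\rho)\ge cM(\e,1)/\log^2p-1$ for all $\e>0$ and $\rho\ge1$.
\end{lemma}

\begin{lemma}\label{lem:diag}
Let $g=\|\cdot\|_1$ and let $\Sigma$ be diagonal. For all $\e>0$, $\rho\ge1$ and $\gamma\in(0,1]$,
\[
M\big((1+5\gamma)^2\e,1\big)\le(1+C\gamma)M(\e,\rho)+C\gamma^{-7}\log p .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:formula}}

Let $m=n/\rho$ in part (a), and let $m=M'/(1+\eta)$ in part (b). In both parts set
\[
\gamma=\frac{\eta}{20},\quad r=\sqrt\e,\quad R=(1+\gamma)r,\quad
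s=\frac{\gamma^2\sqrt m}{120},\quad\kappa=6rs .
\]
Then $R^2\le(1+\eta)\e$, $\gamma^2r\sqrt m=20\kappa$ and $\sigma^2+r^2=\rho r^2$. We may assume $s\ge1$, since otherwise the probability bounds are trivial for large $C$. In particular $m\ge1$.

\paragraph{Proof of (a).}
Except with probability $2e^{-c\gamma^2m}$, we have $(1-\gamma)n\le\|z\|^2\le(1+\gamma)n$. Fix such a $z$. For $t\in[r,R]$,
\[
(1-\gamma)\rho r\sqrt m\le f(t)\le(1+\gamma)\rho r\sqrt m,
\qquad f'(t)=\frac{nt}{f(t)}\ge(1-\gamma)\sqrt m .
\]
The hypothesis gives $\sqrt{M_B(\e,\rho)}\le(1-3\gamma)\sqrt m$. By concavity,
\[
\phi_B(R)-\phi_B(r)\le\gamma r(1-3\gamma)\sqrt m,
\qquad
\phi_B(R)\le(\rho+\gamma)r(1-3\gamma)\sqrt m\le(1-2\gamma)\rho r\sqrt m .
\]
So $\psi_B(R)-\psi_B(r)$ and $\psi_B(R)$ are both at least $20\kappa$. By parts (i) and (ii) of Lemma~\ref{lem:gordon}, except with probability $32e^{-s^2/2}$,
\[
V(\{h\in K_B:\|h\|=R\})\ge\psi_B(R)-\kappa>\psi_B(r)_++\kappa\ge V(K_B(r)).
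\]
Suppose a minimizer of the loss over $K_B$ had norm at least $R$. The segment joining it to a minimizer over $K_B(r)$ would contain a point $h$ of norm $R$. By convexity $\|\sigma z-Gh\|\le V(K_B(r))$, which contradicts the display. Hence every $\hat\beta^B$ has $\Err(\hat\beta^B)<R^2$.

\paragraph{Proof of (b).}
Here $n\le\rho m$. We claim that, except with probability $2e^{-c\gamma^2m}$ over $z$,
\begin{equation}\label{eq:f}
f(R)\le(1+\gamma)\rho r\sqrt m,\qquad f'(t)\le(1+3\gamma)\sqrt m\quad\text{for }t\in[r,R].
\end{equation}
The first bound follows from $\|z\|\le\sqrt n+\gamma\sqrt{\rho m}$. If $n\le m$, the second holds because $f'\le\sqrt n$. If $n>m$, it follows from $\|z\|^2\ge(1-\gamma)n$. Fix a $z$ satisfying \eqref{eq:f}.

A Pareto-optimal $\hat\beta$ with $\Err(\hat\beta)\le\e$ minimizes the loss over $\{g\le B\}$ for $B=g(\hat\beta)\ge b(r)$. We exclude all such $B$ simultaneously. By Lemma~\ref{lem:basic}(iii), each of them has
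\[
\sqrt{M_B(R^2,\rho)}\ge\sqrt{M'}\ge(1+4\gamma)\sqrt m .
\]
If $\phi_B'(R)\ge(1+4\gamma)\sqrt m$, then concavity and \eqref{eq:f} give $\psi_B(r)-\psi_B(R)\ge20\kappa$. Otherwise $\phi_B(R)\ge(1+4\gamma)\rho r\sqrt m$, and \eqref{eq:f} gives $\psi_B(R)\le-20\kappa$. Call $B\ge b(r)$ \emph{large} if $\psi_B(R)\le-10\kappa$, and \emph{small} otherwise. Every small $B$ falls under the first alternative, and so
\begin{equation}\label{eq:small}
\psi_B(r)\ge\psi_B(R)_++10\kappa .
\end{equation}

Suppose that a large $B$ exists. By Lemma~\ref{lem:basic}(ii) there is a $B^\dagger\ge b(R)$ with $\psi_{B^\dagger}(R)=-\kappa$, and it is strictly less than every large $B$. By Lemma~\ref{lem:gordon}(i), except with probability $16e^{-s^2/2}$, some $\beta$ with $g(\beta)\le B^\dagger$ has $L(\beta)=0$. On this event, $g(\hat\beta)$ is not large for any Pareto-optimal $\hat\beta$.

For small $B$, Lemma~\ref{lem:basic}(i) and \eqref{eq:f} give
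\[
\phi_B(r)+\phi_B(R)\le2\min\{f(R)+10\kappa,\ R\sqrt p\}\le4\min\{\rho,p\}\,r\sqrt m .
\]
The left side is continuous and nondecreasing in $B$. So the small values are covered by at most $81\min\{\rho,p\}/\gamma^2$ closed intervals $[B_-,B_+]\subset[b(r),\infty]$, on each of which $\phi_B(r)$ and $\phi_B(R)$ vary by at most $\kappa$. An infinite endpoint is harmless, because $K_B(R)$ is eventually constant in $B$.

Take an interval that contains a small value. By \eqref{eq:small}, $\psi_{B_+}(r)-\psi_{B_+}(R)\ge9\kappa$. Apply Lemma~\ref{lem:gordon}(iii) at $B_+$ and Lemma~\ref{lem:gordon}(i) at $B_-$. Except with probability $32e^{-s^2/2}$, every small $B$ in the interval satisfies
\[
V(K_B(r))\ge V(K_{B_+}(r))\ge\psi_B(r)-2\kappa>\psi_B(R)_++2\kappa\ge V(K_{B_-}(R))\ge V(K_B).
\]
Then no minimizer over $K_B$ lies in $K_B(r)$. A union bound over the intervals proves (b).

\paragraph{Proof of \eqref{eq:up} and \eqref{eq:low}.}
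For \eqref{eq:up}, choose $B$ with $M_B(\e,\rho)\le M(\e,\rho)+1$ and apply (a). For \eqref{eq:low}, there is nothing to prove if $M'\le C_\eta\log(2\min\{\rho,p\})$. Otherwise, for $C_\eta$ large enough, the probability in (b) exceeds $\frac12$ for every $n\le(1-\eta)\rho M'$. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

Let $\gamma=\eta/10$ and $\e_1=(1+\gamma)\e$. We use Theorem~\ref{thm:formula} with $\gamma$ in place of $\eta$.

At $\sigma=0$, inequality \eqref{eq:low} gives $M(\e_1,1)\le(N(\e,0)+C_\eta)/(1-\gamma)$. Let $\rho_1=(\sigma^2+\e_1)/\e_1\le\rho$. By \eqref{eq:up} and Lemma~\ref{lem:basic}(iii),
\[
N((1+\eta)\e,\sigma)\le\rho_1\big[(1+\gamma)M(\e_1,\rho_1)+C_\eta\big]\le\rho\big[(1+\gamma)M(\e_1,1)+C_\eta\big].
\]
This proves the first inequality. Next, \eqref{eq:up} at $\sigma=0$ and \eqref{eq:low} give
\begin{equation}\label{eq:pair}
\begin{aligned}
M(\e_1,1)&\ge\big(N((1+\eta)\e,0)-C_\eta\big)/(1+\gamma),\\
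N(\e,\sigma)&\ge\rho\big[(1-\gamma)M(\e_1,\rho)-C_\eta\log(2\min\{\rho,p\})\big].
\end{aligned}
\end{equation}
The second inequality of the theorem follows, since $M(\e_1,\rho)\ge\rho^{-2}M(\e_1,1)$. \qed

\subsection{Proof of Theorem~\ref{thm:lasso} and Corollary~\ref{cor:recovery}}

For general $\Sigma$, combine \eqref{eq:pair} with Lemma~\ref{lem:slope}. For diagonal $\Sigma$, let $\gamma\in(0,\frac12]$, $\e_1=(1+\gamma)\e$ and $\e_2=(1+5\gamma)^2\e_1$. Applying \eqref{eq:up}, Lemma~\ref{lem:diag} and \eqref{eq:low} in turn,
\begin{align*}
N((1+\gamma)\e_2,0)&\le(1+\gamma)M(\e_2,1)+C_\gamma\\
&\le(1+C\gamma)M(\e_1,\rho)+C_\gamma\log p
\le(1+C\gamma)\frac{N(\e,\sigma)}{\rho}+C_\gamma\log p .
\end{align*}
Taking $\gamma$ to be a small constant multiple of $\eta$ proves the theorem.

Under the hypothesis of the corollary, the theorem gives $N(\e,0)\le C(k+\log p)\log^2p$ for all $\e>0$. Since $N(\e,0)$ is monotone and integer-valued, it equals a fixed $n$ for all small $\e$.

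The set of Pareto-optimal predictors is compact. Indeed, $v(B)=\min_{g\le B}L$ is continuous and convex, and it decreases strictly up to its least minimizer $B_{\max}$. So this set is $\{\beta:g(\beta)\le B_{\max},\ L(\beta)=v(g(\beta))\}$. Letting $\e\downarrow0$, we find that with probability at least $\frac12$ it contains a $\hat\beta$ with $\Err(\hat\beta)=0$. Such a $\hat\beta$ interpolates the noiseless data, and it has least $\ell_1$-norm by Pareto optimality. The converse is Theorem~\ref{thm:convex} with $\eta=1$, applied at $\e/2$. \qed

\subsection{Proof of Theorem~\ref{thm:example}}

For small $c_0$, the range of $\e$ is empty unless $p$ is large, so we assume that it is. We use the coordinates $(u_0,\dots,u_q)$. With $B=\sqrt2\,\alpha$, the image of the $\ell_1$-ball is the convex hull of the points $\alpha(\pm e_0\pm e_j)$. Hence
\[
K_B=\big\{(\theta_0-1,\theta)\in\R\times\R^q:\ |\theta_0|\le\alpha,\ \|\theta\|_1\le\alpha\big\}.
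\]
We will show that, for $r^2\in[\e/2,2\e]$ and every $\rho\ge1$,
\begin{equation}\label{eq:ex}
M(r^2,1)\ge\frac{c\log p}{\e},\qquad
M(r^2,\rho)\le\frac C\e\left(\frac1{\log p}+\frac{\log p}{\rho^2}\right).
\end{equation}

\paragraph{The first bound in \eqref{eq:ex}.}
Let $d_B\le r$. Then $\alpha\ge1-r\ge\frac12$, and some admissible $\theta_0$ has $|\theta_0-1|\le r$. Take $k=\lceil r^{-2}\rceil\le3\sqrt p$ disjoint blocks of $\{1,\dots,q\}$, each of size at least $p^{1/3}$. Let $\theta$ equal $1/(2k)$ at the largest coordinate of $Z$ in each block, and zero elsewhere. Then $(\theta_0-1,\theta)\in K_B(2r)$, so $\phi_B(2r)\ge c\sqrt{\log p}$. On the other hand, concavity gives
\[
\phi_B(2r)\le\phi_B(r)+r\phi_B'(r)\le2r\sqrt{M_B(r^2,1)} .
\]

\paragraph{The second bound in \eqref{eq:ex}.}
Take $\alpha=1$, so that $d_B=0$. Let
\[
\Omega(t)=\max\Big\{\sum_{j\ge1}Z_j\theta_j:\|\theta\|_1\le1,\ \|\theta\|\le t\Big\}.
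\]
Then $\Omega(t)\le\Phi_B(t)\le\Omega(t)+t|Z_0|$. In particular $\phi_B(r)\le C\sqrt{\log p}$.

To bound the slope, let $k=\lceil4/r^2\rceil\le9\sqrt p$, and let $T$ be the $(k+1)$-st largest of $|Z_1|,\dots,|Z_q|$. Putting weight $\pm1/k$ on the top $k$ coordinates shows that $\Omega(r/2)\ge T$. Since $|Z_j|\le T+(|Z_j|-T)_+$, we also have
\[
\Omega(r)\le T+r\Big(\sum_{j\ge1}(|Z_j|-T)_+^2\Big)^{1/2}.
\]
Given $T$, the $k$ exceedances, in random order, are independent copies of $|Z_1|-T$ conditioned to be positive. Each exceeds $v>0$ with probability at most $e^{-Tv-v^2/2}$, so it has second moment at most $2\min\{1,T^{-2}\}$.

The number of $j\ge1$ with $|Z_j|\ge\frac12\sqrt{\log p}$ is binomial with mean at least $p^{3/4}$. By Chebyshev's inequality, $T\ge\frac12\sqrt{\log p}$ except with probability $4p^{-3/4}$. Therefore $\E[\Omega(r)-\Omega(r/2)]\le Cr\sqrt{k/\log p}\le C/\sqrt{\log p}$. By concavity,
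\[
\phi_B'(r)\le\frac{\phi_B(r)-\phi_B(r/2)}{r/2}\le2+\frac{C}{r\sqrt{\log p}}\le\frac{C}{r\sqrt{\log p}} .
\]
This proves \eqref{eq:ex}.

\paragraph{Conclusion.}
For the upper bound, apply \eqref{eq:up} at $\e/2$ with $\eta=1$. The corresponding factor $1+2\sigma^2/\e$ lies in $[\rho,2\rho]$, and the additive constant is absorbed because $\e\log p\le1$. For the lower bound, Lemma~\ref{lem:basic}(iii), Lemma~\ref{lem:slope} and \eqref{eq:ex} give
\[
M(\tfrac32\e,\rho)\ge\frac c\e\left(\frac{\log p}{\rho^2}+\frac1{\log p}\right)-1 .
\]
Apply \eqref{eq:low} with $\eta=\frac12$. The additive terms are absorbed for small $c_0$, because $1/(\e\log p)\ge\log(p)/c_0$. \qed

\section{Proofs for Lemmas}\label{sec:lemmas}

We use two standard facts repeatedly. First, a $t$-Lipschitz function of a standard Gaussian vector has variance at most $t^2$, and exceeds its mean by $ts$ with probability at most $e^{-s^2/2}$. Second, if $\Psi$ is concave on an interval containing $t_1<t_2$, and $\hat t$ maximizes $\Psi(t)-t^2/2$, then
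\begin{equation}\label{eq:argmax}
\hat t\le\max\left\{t_2,\ \frac{\Psi(t_2)-\Psi(t_1)}{t_2-t_1}\right\}.
\end{equation}
Indeed, if $\hat t>t_2$, the left derivative of $\Psi$ at $\hat t$ is at least $\hat t$ and at most the displayed slope. Locating the norm of a projection through such a maximization is due to Chatterjee \cite{Chat}.

\subsection{Proof of Lemma~\ref{lem:basic}}

(i) The set $\{(h,B,r):h\in K_B(r)\}$ is convex, and $K_B(r)$ increases with $B$ and $r$. For any fixed $h\in K_B(r)$ we have $\ip Zh\le\Phi_B(r)\le r\|Z\|$, and we take expectations.

(ii) Concavity gives continuity for $B>b(r)$. Right-continuity at $b(r)$ follows from compactness and dominated convergence. It remains to see that $K_{b(r)}(r)$ is a single point. This is clear if $b(r)=0$. If $b(r)>0$, then $K_{b(r)}$ contains no point of norm less than $r$, since shrinking the corresponding $\beta$ towards $0$ would contradict the minimality of $b(r)$. So $K_{b(r)}(r)$ is a convex subset of a sphere.

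(iii) For large $B$, the function $\phi_B$ is linear near $r$ with slope at most $\sqrt p$, so $M$ is finite. For $r'\ge r\ge d_B$, concavity gives $\phi_B'(r')\le\phi_B'(r)$ and
\[
\frac{\phi_B(r')}{r'}\le\frac{\phi_B(r)+(r'-r)\phi_B'(r)}{r'}\le\max\left\{\frac{\phi_B(r)}r,\ \phi_B'(r)\right\}.
\]
Hence $M_B$ and $M$ are nonincreasing in their first argument. The comparison between $\rho$ and $1$ is immediate from the definition.

(iv) Partition $[b(r),\infty)$ into the intervals $\{B:lr\le\phi_B(r)<(l+1)r\}$, for integers $0\le l\le\sqrt p$. On each nonempty interval, the supremum and the infimum of $\Phi_B(r)$ are $r$-Lipschitz in $Z$. By monotone convergence, their means lie in $[lr,(l+1)r]$. Thus $\Pr(\Xi_r>1+s)\le2(\sqrt p+1)e^{-s^2/2}$, and integration gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:gordon}}

We use Gordon's comparison inequality \cite{Gordon} and its convex converse \cite{Stojnic}, in the form given in \cite[Theorem 3]{TOH}. Let $S$ and $U$ be nonempty compact sets, let $\chi$ be continuous on $S\times U$, and let $G,\xi,Z$ have independent $N(0,1)$ entries. Put
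\[
V=\min_{h\in S}\max_{u\in U}\{u^TGh+\chi(h,u)\},\qquad
\tilde V=\min_{h\in S}\max_{u\in U}\{\|h\|\ip\xi u+\|u\|\ip Zh+\chi(h,u)\}.
\]
Then $\Pr(V<v)\le2\Pr(\tilde V\le v)$ for all $v$. If $S$ and $U$ are convex and $\chi$ is convex-concave, then also $\Pr(V>v)\le2\Pr(\tilde V\ge v)$. By taking monotone limits in $v$, the events on the right may be replaced by $\{\tilde V<v\}$ and $\{\tilde V>v\}$.

Take $U$ to be the unit ball of $\R^n$ and $\chi(h,u)=\sigma\ip zu$, and change the signs of $G,\xi,Z$. Then $V=V(S)$ and
\[
\tilde V=\min_{h\in S}\big(F(\|h\|)-\ip Zh\big)_+,\qquad F(t)=\|\sigma z-t\xi\| .
\]
The function $F$ is convex in $t$ and $t$-Lipschitz in $\xi$. Also $\E F(t)^2=f(t)^2$, so $|\E F(t)-f(t)|\le t$. Hence, except with probability $8e^{-s^2/2}$, every $t\in\{r,R\}$ with $t\ge d_B$ satisfies
\[
|F(t)-f(t)|\le4rs,\qquad|\Phi_B(t)-\phi_B(t)|\le2rs .
\]
It suffices to prove the three bounds for $\tilde V$ on this event.

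For (i), the set $K_B(t)$ is convex. Let $h$ attain $\Phi_B(t)$. By convexity of $F$, and because $F(0)=f(0)\le f(t)$, we have $F(\|h\|)\le f(t)+4rs$. So $\tilde V\le(\psi_B(t)+\kappa)_+$.

For (ii), $\tilde V\ge F(R)-\Phi_B(R)\ge\psi_B(R)-\kappa$.

For (iii), the function $F-\Phi_B$ is convex on $[d_B,\infty)$, and by hypothesis its value at $R$ is at most its value at $r$. Its minimum over $[d_B,r]$ is therefore attained at $r$. So $\tilde V\ge F(r)-\Phi_B(r)\ge\psi_B(r)-\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:slope}}

We may assume that $a=\phi_B'(r)+1$ is finite. Let $\tau=r/a$, and let $\hat h$ be the Euclidean projection of $\tau Z$ onto $K_B$. We bound $W=\E\ip Z{\hat h}$ in two ways.

The vector $\hat h$ maximizes $\tau\ip Zh-\|h\|^2/2$ over $K_B$. Hence $\tau\ip Z{\hat h}\ge\tau\Phi_B(r)-r^2/2$, which gives
\begin{equation}\label{eq:W}
\phi_B(r)/r\le W/r+a/2 .
\end{equation}
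For the same reason, $\|\hat h\|$ maximizes $\tau\Phi_B(t)-t^2/2$ over $t\ge d_B$. The variable $Y=(\Phi_B(2r)-\Phi_B(r))/r$ is $3$-Lipschitz in $Z$ with mean in $[0,a]$, so $\E Y^2\le10a^2$. By \eqref{eq:argmax}, $\|\hat h\|\le\max\{2r,\tau Y\}$. Thus $\E\|\hat h\|^2\le14r^2$.

Let $D$ be the dimension of the face of the polytope $K_B$ that contains $\hat h$ in its relative interior. Projection onto a polytope is $1$-Lipschitz, and almost everywhere its divergence is the dimension of this face \cite{MW,TT}. Gaussian integration by parts therefore gives $W=\tau\,\E D$.

The vertices of $K_B$ are among the points $\pm BA_j-A\beta^*$, where $A_j$ is the $j$-th column of $A$. For $J\subset\{1,\dots,p\}$, let $P_J$ be the orthogonal projection onto the span of $A\beta^*$ and $\{A_j:j\in J\}$. By Carath\'eodory's theorem, $\hat h=P_{\hat J}\hat h$ for some $\hat J$ with $|\hat J|\le D+1$. Since $\E\exp(\|P_JZ\|^2/4)\le2^{(|J|+1)/2}$, the sum
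\[
\Lambda=\sum_J(2p)^{-|J|}\exp\big(\|P_JZ\|^2/4\big)
\]
has mean less than $4$. Every $J$ satisfies $\|P_JZ\|^2\le4|J|\log(2p)+4\log\Lambda$. By Jensen's inequality, $\E\|P_{\hat J}Z\|^2\le4(\E D+2)\log(2p)$. The Cauchy--Schwarz inequality now gives
\[
W^2\le\E\|\hat h\|^2\cdot\E\|P_{\hat J}Z\|^2\le56\,r^2\log(2p)\,(aW/r+2).
\]
Solving this quadratic inequality gives $W/r\le Ca\log p$, and \eqref{eq:W} proves the first claim. It follows that $M_B(\e,1)\le C\log^2(p)\,(M_B(\e,\rho)+1)$ for every feasible $B$, which proves the second. \qed

\subsection{Proof of Lemma~\ref{lem:diag}}

Coordinates of zero variance do not affect $K_B$, so we discard them. Let $A=\Sigma^{1/2}$, $\theta^*=A\beta^*$ and $w_j=\Sigma_{jj}^{-1/2}$. Then $K_B=\{h:\tilde g(h)\le B\}$, where $\tilde g(h)=\sum_jw_j|\theta_j^*+h_j|$. Set
\[
r=\sqrt\e,\qquad r_k=(1+k\gamma)r,\qquad
a=\sqrt{M(\e,\rho)}+C_0\gamma^{-3}\sqrt{\log p},\qquad\tau=r/a,
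\]
with $C_0$ a large absolute constant. It suffices to show that $\sqrt{M(r_5^2,1)}\le(1+C\gamma)a$. If $\|\theta^*\|\le r_3$, then $B=0$ gives $M(r_5^2,1)=0$. So assume $\|\theta^*\|>r_3$.

For $\lambda\ge0$, let $h_\lambda$ minimize $\frac12\|h-\tau Z\|^2+\lambda\tilde g(h)$, and let $Q(\lambda)=\E\|h_\lambda\|^2$.

\paragraph{Step 1: some $\lambda$ has $Q(\lambda)\le r_3^2$.}
Choose $B$ with $d_B\le r$ and $\phi_B'(r)\le a$. Then $B>0$, and $(B,r_1)$ is an interior point of the domain of $\phi$. A supergradient $(\lambda,\mu)$ of $\tau\phi$ at this point satisfies $\lambda\ge0$, $\mu\le\tau\phi_B'(r)\le r$, and
\[
\tau\phi_{B'}(r_2)-\lambda B'\le\tau\phi_B(r_1)-\lambda B+\mu\gamma r\qquad\text{for all }B'\ge b(r_2).
\]
Define the concave function
\[
\Psi(t)=\max_{\|h\|\le t}\{\tau\ip Zh-\lambda\tilde g(h)\}=\sup_{B'\ge b(t)}\{\tau\Phi_{B'}(t)-\lambda B'\}.
\]
The last two displays give $\Psi(r_2)-\Psi(r_1)\le\gamma r^2+\tau r_2(\Xi_{r_1}+\Xi_{r_2})$. Since $\|h_\lambda\|$ maximizes $\Psi(t)-t^2/2$, inequality \eqref{eq:argmax} yields
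\[
\|h_\lambda\|\le r_2+3\tau(\Xi_{r_1}+\Xi_{r_2})/\gamma .
\]
By Lemma~\ref{lem:basic}(iv) and the choice of $a$, we get $Q(\lambda)\le r_3^2$.

\paragraph{Step 2: the largest such $\lambda$.}
Let $Y_j=\theta_j^*+\tau Z_j$. The vector $h_\lambda$ is given by soft thresholding:
\[
h_{\lambda,j}=
\begin{cases}
\tau Z_j-\lambda w_j\,\mathrm{sign}(Y_j),&|Y_j|>\lambda w_j,\\
-\theta_j^*,&|Y_j|\le\lambda w_j .
\end{cases}
\]
So $Q(\lambda)\to\|\theta^*\|^2>r_3^2$ as $\lambda\to\infty$, and $Q$ is differentiable with
\[
Q'(\lambda)=-2\sum_j\E\big[w_j\,\mathrm{sign}(Y_j)\,h_{\lambda,j};\ |Y_j|>\lambda w_j\big].
\]
From now on let $\lambda$ be the largest value with $Q(\lambda)\le r_3^2$. Then $Q(\lambda)=r_3^2$ and $Q'(\lambda)\ge0$. Splitting each coordinate into the two cases above,
\[
\E\ip{\tau Z-h_\lambda}{h_\lambda}=-\frac\lambda2Q'(\lambda)-\sum_j\theta_j^*\,\E\big[Y_j;\ |Y_j|\le\lambda w_j\big]\le0 .
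\]
Here each term of the sum is nonnegative, because the density of $Y_j$ is larger at $y$ than at $-y$ whenever $y\theta_j^*>0$. Therefore
\begin{equation}\label{eq:sign}
\tau\,\E\ip Z{h_\lambda}\le r_3^2 .
\end{equation}

\paragraph{Step 3: returning to a constraint.}
Let $h^0$ be the value of $h_\lambda$ at $Z=0$. Each $h_{\lambda,j}$ is a nondecreasing function of $Z_j$. This has two consequences. First, $|h_{\lambda,j}|\ge|h_j^0|$ with probability at least $\frac12$, so $\|h^0\|^2\le2r_3^2$. Second, $\tau\ip Z{h_\lambda-h^0}\ge0$. By \eqref{eq:sign} and Markov's inequality, this variable is at most $r_4^2$ with probability at least $1-r_3^2/r_4^2\ge\gamma/5$.

Let $\hat t=\|h_\lambda\|$. It is $\tau$-Lipschitz in $Z$ and has second moment $r_3^2$, so $\E(\hat t-r_3)^2\le2\tau^2$. By Chebyshev's inequality and Lemma~\ref{lem:basic}(iv), for large $C_0$ each of the events
\[
r_2\le\hat t\le r_4,\qquad\tau\ip Z{h^0}\le\gamma r^2,\qquad\Xi_{r_4}+\Xi_{r_5}\le\gamma^2a
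\]
fails with probability at most $\gamma/20$. So we can fix a value of $Z$ for which all three hold and $\tau\ip Z{h_\lambda}\le r_4^2+\gamma r^2$.

Let $\hat B=\tilde g(h_\lambda)$ for this $Z$. Then $d_{\hat B}\le\hat t$, and $h_\lambda$ is the projection of $\tau Z$ onto $K_{\hat B}$. Hence $\ip{\tau Z-h_\lambda}{h-h_\lambda}\le0$ for all $h\in K_{\hat B}$, and so
\[
\tau\Phi_{\hat B}(t)\le\tau\ip Z{h_\lambda}+\hat t\,(t-\hat t\,)\qquad\text{for }t\ge\hat t,
\]
with equality at $t=\hat t$. It follows that $\tau\Phi_{\hat B}(r_5)\le(1+C\gamma)r^2$, and that the concave function $\tau\Phi_{\hat B}$ has slope at most $r_4$ on $[r_4,r_5]$. Using the bound on $\Xi_{r_4}+\Xi_{r_5}$ to pass from $\Phi$ to $\phi$, we obtain
\[
\frac{\phi_{\hat B}(r_5)}{r_5}\le(1+C\gamma)a,\qquad
\phi_{\hat B}'(r_5)\le\frac{\phi_{\hat B}(r_5)-\phi_{\hat B}(r_4)}{\gamma r}\le\frac{r_4}\tau+\frac{r_5\gamma a}{r}\le(1+C\gamma)a .
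\]
These are deterministic statements about the number $\hat B$, and they give $\sqrt{M(r_5^2,1)}\le(1+C\gamma)a$. \qed

\end{document}
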